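# A Predictor Corrector Method for Semidefinite Programming with Few Updates of the Newton Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider semidefinite programs of order $n$ with $m$ linearly independent constraint matrices having $z$ nonzero entries in all, started from a strictly feasible pair near the central path. Lin and Saigal reduce the complementary slackness violation from $t_0$ to $\epsilon$ in $O(\sqrt n\log(t_0/\epsilon))$ iterations, each of which forms and factors a new Schur complement. We give a deterministic method that takes the same number of steps, up to powers of $\log n$, but forms only $O(\log(t_0/\epsilon))$ Schur complements. Between two of them, the scaling matrix receives corrections of total rank $\tilde O(\sqrt n)$.

For $m=O(n)$, a randomized version uses $\tilde O(\sqrt n\,(z+n^\omega)\log(\chi t_0/\epsilon))$ exact arithmetic operations. Here $\omega$ is the exponent of matrix multiplication and $\chi$ is the condition number of the initial dual slack. For $m=\Theta(n)$ this improves on the bounds of Song and Zhang whenever $z\le n^{11/4-c}$ for a constant $c>0$.

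**Key words:** Semidefinite programming, Predictor corrector method, Proximal point method, Low rank updates, Sparsity.

**Abbreviated title:** Few updates of the Newton matrix

## 1 Introduction

We study the primal and dual problems

$$\text{minimize } C\bullet X\quad\text{subject to } A_i\bullet X=b_i\ (i=1,\dots,m),\quad X\succeq0, \tag{1}$$

$$\text{maximize } b^Ty\quad\text{subject to } \sum_{i=1}^m y_iA_i+S=C,\quad S\succeq0. \tag{2}$$

All matrices are symmetric of order $n\ge2$. The $A_i$ are linearly independent and have $z$ nonzero entries in all. Our iterates lie in

$$\mathcal N(t)=\{(X,y,S)\text{ strictly feasible}:\ X\succeq\tfrac t2S^{-1},\ X\bullet S\le nt\}. \tag{3}$$

This set contains the starting points of Lin and Saigal [10], which satisfy $\|S^{1/2}XS^{1/2}-t_0I\|_F\le0.4t_0$ with $t_0=X\bullet S/n$.

Theorems 12 and 17 of [10] reach $X\bullet S\le n\epsilon$ in $O(\sqrt n\log(t_0/\epsilon))$ iterations. In Theorem 17 one Schur complement serves both the predictor and the corrector. The authors identify the work on this dense $m\times m$ matrix as the main expense, and discuss how sparsity might reduce it.

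Much later work addresses this expense. Extending Karmarkar's partial updating [8], Jiang, Kathuria, Lee, Padmanabhan and Song [5] correct an approximate slack matrix by terms of total rank $\tilde O(n)$ in every $\sqrt n$ iterations. They obtain the time bound $\tilde O(\sqrt n(mn^2+m^\omega+n^\omega))$. Related schemes treat problems with many constraints [4] and sum-of-squares problems [6]. For $m\le n$, Song and Zhang [15] obtain $\tilde O(\sqrt m)$ iterations and time $n^\omega+n^2m^{3/2}$.

For $m=\Theta(n)$, the best bounds we know of for general data are in [16]. They use the bound $\omega\le9/4$ of [11]. Up to logarithms and arbitrarily small increases of the exponents, they are $n^{13/4}$ for dense data and, for sparse data with $m\le n$,

$$\min\{n^{151/52}+n^{87/52}z^{8/13}+n^{21/26}z,\ \ n^{313/108}+n^{97/108}z\}. \tag{4}$$

We prove two results, both for a start in $\mathcal N(t_0)$.

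* One Schur complement suffices to divide $t$ by four. This takes $\tilde O(\sqrt n)$ steps, during which the scaling matrix changes by a total rank of only $\tilde O(\sqrt n)$ (Theorem 10).
* With randomization, the Schur complement need not be formed exactly. For $m=O(n)$ the total cost is $\tilde O(\sqrt n(z+n^\omega)\log(\chi t_0/\epsilon))$, where $\chi$ is the condition number of $S_0$ (Theorem 13).

The second bound replaces $mn^2$ by $z$ in the bound of [5]. In the notation of (4) it is $n^{11/4}+n^{1/2}z$, which is smaller than (4) for every $z$. At $z=n^{9/4}$, for example, the exponent falls from $159/52>3.05$ to $2.75$. The papers [5, 16] assume bounds on a solution instead of a starting point. Corollary 14 gives a version of that kind.

These are bounds on arithmetic work, not on bit complexity, and our step count exceeds that of [10] by powers of $\log n$. We do not improve on [16] for fully dense data. For data as sparse as in the Max-Cut relaxation, we only match the classical bound $n^{\omega+1/2}$.

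Several ingredients are borrowed. The exponential parametrization of the central path is used by Permenter [12]. Our subproblems are proximal steps in the sense of Rockafellar [13], and are related to the exponential multiplier method [3]. For linear programming, [18] also lowers the path parameter by a constant factor and then recenters iteratively in nonlinear coordinates. Proximal steps of controlled size are combined with low rank models in [7].

The new ingredient is the predictor. It averages earlier iterates at dyadic distances, which bounds the squared movement of the iterates on all time scales at once. The decomposition used in the Rademacher–Menshov inequality then turns this into a bound on rank.

Section 2 states the method and Section 3 collects some inequalities. Section 4 analyzes the two steps and proves the first result. Section 5 modifies the corrector and proves the second. Section 6 treats the starting point.

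## 2 The Method

Write $\mathcal AX=(A_i\bullet X)_i$, and let $\mathcal L$ be the span of the $A_i$. The norm $\|\cdot\|$ is the spectral norm. The symbol $\tilde O$ hides powers of $\log n$.

We count exact arithmetic operations, comparisons and square roots. Fix $\omega>2$ such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. Let $N=\max(m,n)$. Let $M\ge n^\omega$ bound the cost of a matrix product with one dimension $n$ and two dimensions $N$, and put

$$\tau=z+M .$$

We may take $M=O(N^2n^{\omega-2})$, so $\tau=O(z+n^\omega)$ when $m=O(n)$.

An error is *negligible* if it is at most $n^{-c}$, where the constant $c$ can be made as large as required. A symmetric matrix of norm $n^{O(1)}$ can be diagonalized deterministically, with negligible backward error, in $\tilde O(n^\omega)$ operations [14]. All matrix functions below are evaluated in this way.

The method works in phases, each leading from $\mathcal N(t)$ to $\mathcal N(t/4)$. Put $\sigma=n^{-1/2}$. At the start of a phase, choose $R$ with $R^TSR=2\sigma I$. Replace $A_i,C,S$ by $R^TA_iR,\,R^TCR,\,R^TSR$, and replace $X,b$ by $\frac8{nt}R^{-1}XR^{-T},\,\frac8{nt}b$. The new $A_i$ are kept in this factored form. Then

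$$S=2\sigma I,\qquad X\succeq2\sigma I,\qquad X\bullet S\le8, \tag{5}$$

and the phase must find a feasible pair with

$$S^+\succ0,\qquad X^+\succeq\sigma^2(S^+)^{-1},\qquad X^+\bullet S^+\le2. \tag{6}$$

To a symmetric matrix $U$ we attach

$$x=\sigma e^U,\quad s=\sigma e^{-U},\quad p=x+U,\quad q=s-U,\quad W=(I+x)(I+s)^{-1}.$$

For symmetric *data* $(P,Q)$, consider the system

$$p(U)\in P+\mathcal L^\perp,\qquad q(U)\in Q+\mathcal L. \tag{7}$$

As scalar functions, $p$ and $q$ are an increasing and a decreasing bijection of $\mathbb R$. Let $\varphi'=-p\circ q^{-1}$. In the variable $Y=q(U)$, system (7) says that $Y$ minimizes

$$f(Y)=\operatorname{tr}\varphi(Y)+P\bullet Y$$

over $Q+\mathcal L$. Since $\varphi$ is strictly convex and grows faster than linearly, the solution exists and is unique.

Let $T=2^\ell$ be the least power of two above $C_1\sqrt n\log^2n$. Let $\Lambda=\lceil C_2\log n\rceil$ and $\kappa=C_4\Lambda^3$. The constants $C_1,\dots,C_4$ are large, absolute, and chosen in that order. For $W\succ0$, set $V_j=(W^{-1}+2^jI)^{-1}$ and

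$$\mathcal K_W(Y)=\tfrac12(WYV_0+V_0YW)+\sum_{j=0}^{2\Lambda}2^jV_jYV_j. \tag{8}$$

The method keeps a scaling matrix $\bar W$ and the Newton matrix $G=\mathcal A\mathcal K_{\bar W}\mathcal A^*$. We write $\bar{\mathcal K}=C_3\Lambda\,\mathcal K_{\bar W}$ and $|Y|^2=Y\bullet\bar{\mathcal K}(Y)$. One phase is as follows.

**Step 0** Set $\tilde U_0=0$, $P_0=Q_0=\sigma I$, $W_0=\bar W=\bar W_0=I$ and $k=1$. The initial accepted point is $Y=\sigma I$. Form and invert $G$, which is now a multiple of the usual Schur complement $(\operatorname{tr}A_iS^{-1}A_jS^{-1})_{ij}$.

**Step 1 Predictor Step:** Let $c_k$ be the number of integers $j\ge0$ such that $2^j$ divides $k$. Set

$$Z_k=\frac1{c_k}\sum_{j<c_k}\tilde U_{k-2^j},\qquad (P_k,Q_k)=(X+Z_k,\ S-Z_k). \tag{9}$$

**Step 2 Corrector Step:** Parametrize the segment from $(P_{k-1},Q_{k-1})$ to $(P_k,Q_k)$ by $[0,1]$, and make a trial on $[0,1]$.

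A *trial* on an interval takes $(P,Q)$ at its right end and starts at the last accepted point $Y_0$. It repeats $O(\kappa\log n)$ times the step

$$Y\leftarrow Q+\mathcal A^*h,\qquad \mathcal A\bar{\mathcal K}\mathcal A^*h=\mathcal A\big(p(q^{-1}(Y))-P+\bar{\mathcal K}(Y-Q)\big). \tag{10}$$

The trial fails as soon as $|Y-Y_0|>3/8$. It also fails if its last step is not negligible. After a failure, treat the two halves of the interval in the same way, from left to right. After a success, accept $Y$ and perform Step 3.

When $[0,1]$ is covered, set $Y_k=Y$ and $\tilde U_k=q^{-1}(Y)$. If $k<T$, increase $k$ and go to Step 1. Otherwise go to Step 4.

**Step 3 Update:** Let $W_i$ belong to the $i$-th accepted point of the phase. Let $i'$ be $i$ minus the largest power of two dividing $i$. Write $W_{i'}=FF^T$ and $W_i=Fe^DF^T$. Obtain $D'$ from $D$ by deleting the eigenvalues of modulus at most $1/\Lambda$. Set

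$$\Gamma=Fe^{D'/2}F^{-1},\qquad \bar W=\bar W_i=\Gamma\bar W_{i'}\Gamma^T,$$

and update $G$ and $G^{-1}$.

**Step 4** With $\bar T=\sum_kc_k=2T-1$, set

$$X^+=\frac{0.9}{\bar T}\sum_kc_k\big(p(\tilde U_k)-Z_k\big)+0.1X,\qquad S^+=\frac{0.9}{\bar T}\sum_kc_k(Y_k+Z_k)+0.1S .$$

Project $X^+$ orthogonally onto $X+\mathcal L^\perp$.

Note that $Y_k+Z_k\in S+\mathcal L$ exactly, and that the corresponding dual vector is available from (10).

## 3 Basic Results

Put $g=x-s$ and $\Psi(U)=\operatorname{tr}(x+s)$. For two matrices $U,U'$, let $\Delta$ denote the difference of corresponding quantities, and define

$$H^2=\|\Delta(x^{1/2})\|_F^2+\|\Delta(s^{1/2})\|_F^2,\qquad \mathcal D=\Delta g\bullet\Delta U-\Delta x\bullet\Delta s,$$

$$J=-\Delta p\bullet\Delta q=\|\Delta U\|_F^2+\mathcal D .$$

We also use the Riemannian metric $d(W,W')=\|\log(W^{-1/2}W'W^{-1/2})\|_F$.

**Lemma 1** *For symmetric $U,U',E$:*

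1. $g(U)\bullet(U-U')\ge\Psi(U)-\Psi(U')+H^2$.
2. $4H^2\le\Delta g\bullet\Delta U\le\mathcal D$ *and* $d(W,W')^2\le3\mathcal D$.
3. *If $\|U\|,\|U'\|\le\lambda$ and $\lambda\ge1$, then $\Delta g\bullet\Delta U$ and $\operatorname{tr}((x+s)(\Delta U)^2)$ are at most $16\lambda^2H^2$.*
4. $|\Delta g\bullet E|\le2H\,[\operatorname{tr}((x+s)E^2)]^{1/2}+\|E\|H^2$.

**Proof:** If $(u_a,v_a)$ and $(u'_b,v'_b)$ are the eigenpairs of $U$ and $U'$, then

$$\operatorname{tr}f_1(U)f_2(U')=\sum_{a,b}f_1(u_a)f_2(u_b')(v_a^Tv_b')^2 .$$

Also $d(W,W')^2\le\operatorname{tr}(WW'^{-1}+W'W^{-1}-2I)$. So it suffices to prove parts 1–3 for scalars, with this trace in place of $d^2$.

Let $a=u'-u$. Part 1 follows from $2(e^{a/2}-1)\ge a$, applied to $x$ and, with $-a$, to $s$. Part 3 follows from $|e^{a/2}-1|\ge|a|/(2+|a|)$ and $\Delta x\,\Delta u\le\max(x,x')a^2$.

The first claim of part 2 follows from $\Delta x\,\Delta u\ge4(\Delta\sqrt x)^2$, the analogous bound for $s$, and $\Delta x\,\Delta s\le0$. For the second claim let $u\ge u'$. Then $w/w'=(1+\xi)(1+\eta)$, where $\xi=(x-x')/(1+x')$ and $\eta=(s'-s)/(1+s)$. Hence

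$$\frac w{w'}+\frac{w'}w-2\le3\Big(\frac{\xi^2}{1+\xi}+\frac{\eta^2}{1+\eta}+\xi\eta\Big)\le6H^2-3\Delta x\,\Delta s\le3\mathcal D .$$

Here we used $\xi^2/(1+\xi)\le(\Delta x)^2/(x+x')\le2(\Delta\sqrt x)^2$, and likewise for $\eta$.

For part 4, write $x'-x=x^{1/2}\delta+\delta x^{1/2}+\delta^2$ with $\delta=x'^{1/2}-x^{1/2}$. Do the same for $s$ and apply the Cauchy–Schwarz inequality. ■

When the data move along a segment, $J(\mathcal I)$ and $\mathcal D(\mathcal I)$ refer to the solutions of (7) at the two ends of an interval $\mathcal I\subseteq[0,1]$.

**Lemma 2**

1. *Along any segment there is a nondecreasing function $\phi$ with $J([\alpha,\beta])=(\beta-\alpha)(\phi(\beta)-\phi(\alpha))$.*
2. *Let $U,U'$ solve (7) for the data $(X+Z,S-Z)$ and $(X+Z',S-Z')$, and put $\mathcal E=\Delta g\bullet\Delta Z$. Then $\sum\mathcal D(\mathcal I)\le\mathcal E$ for any nonoverlapping intervals of the segment joining these data.*

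**Proof:** By (7), $(\Delta p-\Delta P)\bullet(\Delta q-\Delta Q)=0$. If the segment has direction $(\dot P,\dot Q)$, this is part 1 with

$$\phi(\alpha)=\alpha\dot P\bullet\dot Q-\dot P\bullet q-\dot Q\bullet p .$$

This function is nondecreasing because $J\ge0$.

For data as in part 2, the same orthogonality reads $\mathcal D=\Delta g\bullet\Delta Z-\|\Delta U-\Delta Z\|_F^2$. Applied to a subinterval, it shows that $\mathcal D([\alpha,\beta])$ is at most $\beta-\alpha$ times the increase of $g\bullet(Z'-Z)$. That function is therefore nondecreasing, and its total increase is $\mathcal E$. ■

**Lemma 3** *If $\|U\|\le\Lambda$ and $e^{-2}\bar W\preceq W(U)\preceq e^2\bar W$, then*

$$\bar{\mathcal K}/\kappa\preceq\nabla^2f(q(U))\preceq\bar{\mathcal K} .$$

*The eigenvalues of $\mathcal K_{\bar W}$ lie between $n^{-O(1)}$ and $n^{O(1)}$.*

**Proof:** In an eigenbasis of $U$, both $\nabla^2f$ and $\mathcal K_{W(U)}$ act entrywise. Consider the entry belonging to eigenvalues $u,u'$, and put

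$$\theta=\max(1,w,w')\min(1,w,w').$$

The multiplier of $\nabla^2f$ is the divided difference of $\varphi'$, namely

$$\frac{1+|\Delta x/\Delta u|}{1+|\Delta s/\Delta u|}.$$

The quotient $|\Delta x/\Delta u|$ lies between $\max(x,x')/(1+2\Lambda)$ and $\max(x,x')$. Since $\sigma\le1$, the numbers $1+\max(x,x')$ and $\max(1,w,w')$ agree within a factor 2. The same statements hold with $s$ and $1/w$ in place of $x$ and $w$. So this multiplier is within a factor $O(\Lambda)$ of $\theta$.

The eigenvalue of $V_j$ lies between $\frac12\min(w,2^{-j})$ and $\min(w,2^{-j})$. Thus each term of (8) has multiplier at most $\theta$. Let $w\ge w'$. If $w\ge1$, the first term is at least $\theta/4$. If $w<1$, the term with $w\le2^{-j}<2w$ is at least $\theta/8$, and it is present because $w\ge e^{-\Lambda}$.

Finally, $W\preceq cW'$ with $c\ge1$ implies $V_j\preceq cV_j'$, and hence $\mathcal K_W\preceq c^2\mathcal K_{W'}$. Both claims follow. ■

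## 4 Analysis and Convergence of Method

Let $U_k$ be the exact solution of (7) for $(P_k,Q_k)$, so that $U_0=0$. For $k\ge1$ put $r_k=U_k-Z_k$. The matrices

$$X_k=x_k+r_k,\qquad S_k=s_k-r_k$$

satisfy the linear constraints of (1) and (2), but need not be positive semidefinite.

In Section 4.1 we assume that $\|\tilde U_k-U_k\|_F\le\zeta$ for a negligible $\zeta$. Section 4.2 establishes this by induction. The argument is not circular: a run that is accurate through step $k$ can be completed by exact steps, so the estimates apply to it through step $k+1$.

Under this assumption,

$$U_k=\frac1{c_k}\sum_{j<c_k}U_{k-2^j}+r_k+e_k,\qquad\|e_k\|_F\le\zeta. \tag{11}$$

### 4.1 Analysis of Predictor Step

Call $(k-2^j,k)$ a *dyadic pair* if $2^j$ divides $k$. Summed over all dyadic pairs in $[0,T]$, the increments of any sequence $a_k$ give $(\ell+1)(a_T-a_0)$. Put

$$h_k=\sum_{j<c_k}H^2(U_k,U_{k-2^j}),\qquad \Psi_k=\Psi(U_k).$$

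**Lemma 4** *We have*

$$\sum_{k=1}^T\big(h_k+c_k\|r_k\|_F^2+\sigma c_k\Psi_k\big)=O(T),\qquad \|U_k\|=O(\log n).$$

*Moreover, $\|\sum_kc_kr_k\|\le\sigma\bar T/20$ and $\sum_kc_kX_k\bullet S_k\le1.1\bar T$.*

**Proof:** Since $x_k\bullet s_k=n\sigma^2=1$, we have $X_k\bullet S_k=1-g_k\bullet r_k-\|r_k\|_F^2$. Use (11) and Lemma 1(1), and sum over $k$. As $\Psi_0=2\sqrt n$,

$$\sum c_kX_k\bullet S_k\le\bar T+(\ell+1)(2\sqrt n-\Psi_T)-\sum\big(h_k+c_k\|r_k\|_F^2\big)+\zeta\sum c_k\Psi_k. \tag{12}$$

On the other hand, $(X_k-X)\bullet(S_k-S)=0$ and (5) give

$$X_k\bullet S_k\ge2\sigma\Psi_k-(X-S)\bullet r_k-8 .$$

The matrix $X-S$ is positive semidefinite, with trace at most $2\sqrt n$. By (11),

$$\sum c_kr_k=(\ell+1)U_T-\sum c_ke_k. \tag{13}$$

Young's inequality gives

$$2\sqrt n\|U_T\|\le\sigma e^{\|U_T\|}+2\sqrt n\log(2n)\le\Psi_T+2\sqrt n\log(2n).$$

Combine these bounds with (12). The terms in $\Psi_T$ cancel, and for small $\zeta$ we obtain

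$$\sum\big(h_k+c_k\|r_k\|_F^2+\sigma c_k\Psi_k\big)\le9\bar T+2(\ell+1)\sqrt n\,(1+\log 2n)+1=O(T).$$

In particular $e^{\|U_k\|}\le\Psi_k/\sigma=O(nT)$. The last two claims follow from (13) and (12) when $C_1$ is large. ■

**Lemma 5** *The output of Step 4 is feasible and satisfies (6). Also $0.1\sigma I\preceq S^+\preceq5\sqrt n\,I$.*

**Proof:** First suppose that Step 4 uses the exact $X_k$ and $S_k$. Let $\bar x,\bar s$ be the averages of $x_k,s_k$ with weights $c_k/\bar T$. By Lemma 4 and (5),

$$X^+\succeq0.9\bar x+0.15\sigma I,\qquad S^+\succeq0.9\bar s+0.15\sigma I .$$

The condition

$$\begin{pmatrix}X'&\sigma I\\ \sigma I&S'\end{pmatrix}\succeq0$$

on $(X',S')$ is convex, and it holds for each $(x_k,s_k)$ and for $(\sigma I,\sigma I)$. It therefore holds for $(X^+-0.05\sigma I,\ S^+-0.05\sigma I)$.

On the linear constraints, $X'\bullet S'=C\bullet X'-b^Ty'$ is an affine function. Hence $X^+\bullet S^+\le0.99+0.8<1.8$. Orthogonality gives

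$$2\sigma\operatorname{tr}(X^++S^+)\le X^+\bullet S^++X\bullet S<9.8 .$$

The computed pair differs from this one by a negligible amount, and the margins above absorb the difference. ■

Consider now the whole curve of solutions of (7) along the $T$ segments. Put $J_k=J(U_{k-1},U_k)$.

**Lemma 6** *Every point of the curve has $\|U\|\le\Lambda-2$, and $\sum_k\sqrt{J_k}=\tilde O(\sqrt n)$. For any finite sequence of points taken in order along the curve, the sum of $d(W,W')^2$ over consecutive points is $\tilde O(\sqrt n)$.*

**Proof:** Let $\lambda=O(\log n)$, $\lambda\ge1$, bound all $\|U_k\|$. By (11) and Lemma 1(3),

$$\|r_k\|\le2\lambda+1,\qquad \operatorname{tr}((x_k+s_k)r_k^2)\le32\lambda^2h_k+1 .$$

Let $(k',k)$ be a dyadic pair with $k'\ge1$. The quantity $\mathcal E$ of Lemma 2 for this pair satisfies

$$\mathcal E_{k',k}=\Delta g\bullet\Delta U-\Delta g\bullet r_k+\Delta g\bullet r_{k'}=O\big(\lambda^2(h_k+h_{k'}+1)\big).$$

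Here we used Lemma 1(3) and $H^2\le h_k$, and applied Lemma 1(4) once at each end. Each index lies in at most $2(\ell+1)$ dyadic pairs. By Lemma 4, therefore,

$$\sum\mathcal E_{k',k}=\tilde O(\sqrt n). \tag{14}$$

For the $\ell+1$ pairs with $k'=0$, we have $-\Delta x\bullet\Delta s\le\sigma\Psi_k$. Thus

$$\mathcal D(0,U_k)\le16\lambda^2h_k+\sigma\Psi_k=\tilde O(\sqrt n). \tag{15}$$

Since $U_1=r_1+e_1$, it follows that $J_1=\tilde O(\sqrt n)$.

We next solve the recurrence (11). Keep $\ell+1$ registers, the $j$-th holding $U$ at the latest multiple of $2^j$. Step $k$ replaces each of the first $c_k$ registers by their mean plus $r_k+e_k$. By induction, after step $k\ge i$ the term $r_i+e_i$ is present in exactly the first $\max(c_i,\dots,c_k)$ registers, with equal coefficients that sum to $c_i$. Hence

$$U_k=\sum_{i\le k}\frac{c_i}{\max(c_i,\dots,c_k)}\,(r_i+e_i).$$

As a function of $k$, each coefficient jumps from 0 to 1 and is then nonincreasing. By Lemma 4 and the Cauchy–Schwarz inequality,

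$$\sum_k\|U_k-U_{k-1}\|_F\le2\sum_i\|r_i+e_i\|_F=O(T).$$

For $k\ge2$ we have $\sqrt{J_k}\le\|U_k-U_{k-1}\|_F+\mathcal E_{k-1,k}^{1/2}$. With (14), this proves $\sum\sqrt{J_k}=\tilde O(\sqrt n)$.

A point $U$ of the $k$-th segment has $4H^2(U,U_{k-1})\le J_k$, by Lemmas 1(2) and 2(1). So $\Psi(U)\le2\Psi_{k-1}+J_k/2=n^{O(1)}$, which bounds $\|U\|$ when $C_2$ is large.

For the last claim, cut each gap between consecutive points at the first and last segment ends that it contains. This gives at most three pieces and loses a factor 3. The pieces lying inside single segments contribute at most $3(J_1+\sum_{k\ge2}\mathcal E_{k-1,k})$, by Lemmas 1(2) and 2. Every other piece is a union of at most $2(\ell+1)$ dyadic intervals, and distinct pieces use distinct intervals. By the triangle inequality, these pieces contribute at most $6(\ell+1)$ times the sum of $\mathcal D$ over all dyadic pairs. Now apply (14) and (15). ■

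### 4.2 Analysis of Corrector Step

**Lemma 7** *Suppose a trial starts at $Y_0=q(U^0)$, where $\|U^0\|\le\Lambda-1$ and $e^{-1}\bar W\preceq W(U^0)\preceq e\bar W$. Let $U^*$ be the solution of (7) for its data.*

1. *If the trial succeeds, its output is negligibly far from $q(U^*)$, and its matrix $W$ satisfies $d(W,W(U^0))\le1$.*
2. *The trial succeeds if $J(U^0,U^*)\le1/(64\kappa)$.*

*Both claims allow negligible errors in (10).*

**Proof:** We have $J=(\nabla f(Y)-\nabla f(Y_0))\bullet(Y-Y_0)$. Move from $Y_0$ along a ray inside the ball $|Y-Y_0|\le1/2$. As long as $d(W,W(U^0))\le1$ and $\|U-U^0\|\le1$, Lemma 3 applies and gives $J\le1/4$. Then $d^2\le3/4$ and $\|U-U^0\|_F\le1/2$. By continuity, these bounds and the conclusion of Lemma 3 hold on the whole ball.

Step (10) is the map $Y\mapsto Y-\bar{\mathcal K}^{-1}\nabla f(Y)$, followed by projection onto $Q+\mathcal L$ in the norm $|\cdot|$. On the ball it is therefore a contraction with factor $1-1/\kappa$. Its only possible fixed point is $q(U^*)$. In a successful trial the iterates stay at distance at least $1/8$ from the boundary, and the last step is negligible. The contraction mapping theorem gives part 1.

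Along a ray, $J$ is strictly increasing, and it is at least $1/(64\kappa)$ at distance $1/8$. So the hypothesis of part 2 implies $|q(U^*)-Y_0|\le1/8$. The iterates then stay within $1/4$ of $Y_0$, up to negligible errors, and converge at the stated rate. ■

**Lemma 8** *A phase makes $\tilde O(\sqrt n)$ trials. At every accepted point, $e^{-1}\bar W_i\preceq W_i\preceq e\bar W_i$. Moreover,*

$$\sum_i\operatorname{rank}(\bar W_i-\bar W_{i-1})=\tilde O(\sqrt n).$$

**Proof:** In Step 3, $\Gamma W_{i'}\Gamma^T=Fe^{D'}F^T$ is within a factor $e^{1/\Lambda}$ of $W_i$. The chain $i,i',i'',\dots,0$ has at most $1+\log_2i$ links. So the second claim holds, with room for negligible errors, as long as $i\le2^{\Lambda/2-1}$.

Up to that index, induction and Lemma 6 show that Lemma 7 applies to every trial. Thus accepted points are negligibly far from the curve, and a trial on $\mathcal I$ can fail only if $J(\mathcal I)>\epsilon_0=1/(100\kappa)$.

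By Lemma 2(1), the $k$-th segment has at most $\min(2^j,\,2^{-j}J_k/\epsilon_0)$ such intervals at depth $j$ of the bisection. Summing over $j$, this segment takes $O(1+\sqrt{J_k/\epsilon_0})$ trials. By Lemma 6 the total is $\sqrt n\,\Lambda^{O(1)}$. For large $C_2$ this is less than $2^{\Lambda/2-1}$, which completes the induction.

Finally,

$$\operatorname{rank}(\bar W_i-\bar W_{i'})\le2\operatorname{rank}D'=O\big(\Lambda^2d(W_{i'},W_i)^2\big).$$

Intervals $[i',i]$ of equal length do not overlap, and there are $O(\log n)$ lengths. By Lemma 6 these ranks sum to $\tilde O(\sqrt n)$. Regard $i'$ as the parent of $i$ in a tree. The order $0,1,2,\dots$ is a depth-first traversal, and it crosses each edge at most twice. This proves the last claim. ■

### 4.3 The Main Result

For symmetric $\Omega,\Omega'$, let $[\Omega,\Omega']$ denote the $m\times m$ matrix with entries $\operatorname{tr}(A_i\Omega A_j\Omega')$. It is symmetric, and it is unchanged when the two arguments are exchanged. By (8), $G$ is a combination of $O(\Lambda)$ such matrices.

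**Lemma 9** *Suppose a nonsingular matrix is a combination of $\tilde O(1)$ matrices $[\Omega,\Omega']$, and each argument changes by rank at most $\varrho$. If the result is nonsingular, the matrix and its inverse can be updated in $\tilde O((1+\varrho)\tau)$ operations.*

**Proof:** Write each change as a sum of terms $vv'^T$, by fast Gaussian elimination. If $B_v=[A_1v,\dots,A_mv]$, then adding $vv'^T$ to $\Omega$ adds $B_v^T\Omega'B_{v'}$ to $[\Omega,\Omega']$. To compute $B_v$, multiply the original sparse matrices by $Rv$, and then multiply the result by $R^T$. So one term costs $O(\tau)$, and it has rank at most $n$.

The whole change thus has rank $\tilde O(\varrho n)$. If this is less than $m$, use the Woodbury formula. Otherwise invert afresh, in $\tilde O(\lceil m/n\rceil M)$ operations. In both cases the cost is $\tilde O(\varrho M)$. ■

**Theorem 10** *Let the $A_i$ be linearly independent, let $(X_0,y^0,S_0)\in\mathcal N(t_0)$, and let $0<\epsilon<t_0$. After $\lceil\log_4(t_0/\epsilon)\rceil$ phases, the method returns a strictly feasible $(X,y,S)$ with $X\bullet S\le n\epsilon$.*

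*Each phase is deterministic. It forms and inverts one Schur complement, takes $\tilde O(\sqrt n)$ predictor and corrector steps, and changes its scaling matrix by total rank $\tilde O(\sqrt n)$. Apart from the one Schur complement, it uses $\tilde O(\sqrt n\,\tau)$ operations.*

**Proof:** Undoing the scaling turns (6) into membership of $\mathcal N(t/4)$. So Lemma 5 gives the first claim, and Lemma 8 gives the counts.

A step (10) needs $\tilde O(1)$ products with $\mathcal A$, $\mathcal A^*$ and $G^{-1}$, and $\tilde O(1)$ products and diagonalizations of order $n$. It costs $\tilde O(\tau)$. A change of rank $\varrho$ in $\bar W$ changes each $V_j$ by rank at most $\varrho$. By Lemmas 8 and 9, all updates together cost $\tilde O(\sqrt n\,\tau)$. ■

## 5 Modified Corrector Step

We now remove the exact Schur complement. In its place we keep a sketch $\tilde G$ of $G$, and solve (10) by preconditioned iteration.

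Sketches built from about $\sqrt m$ products with vectors, after removing a few dominant directions, appear in work on structured matrix learning [1]. Gaussian sketches of the Newton matrix are used in [15]. What we need in addition is that one sketch survives all the updates of a phase.

Let $L=\lceil\log_2(\chi t_0/\epsilon)\rceil$, where $\chi$ is the condition number of the original $S_0$. In this section $\tilde O$ hides powers of $\log(nL)$, and a Gaussian sample costs one operation. "With high probability" means with probability at least $1-(nL)^{-c}$, for any required constant $c$.

**Lemma 11** *Let $E$ be a random matrix, with at most $n^2$ rows and columns, that depends linearly on a standard Gaussian vector. Suppose $\|\mathbb E\,E^TE\|\le a$ and $\|\mathbb E\,EE^T\|\le a\beta$, where $1\le\beta\le n^{O(1)}$. With high probability, the mean of $E^TE$ over $\tilde O(\beta)$ independent copies is within $a/10$ of its expectation.*

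**Proof:** The bound for Gaussian matrix series [17, Theorem 4.1.1] gives

$$\Pr(\|E\|^2>a\beta u)\le2n^2e^{-u/2}.$$

Truncate $E^TE$ where its norm exceeds $B=O(a\beta\log(nL))$. With high probability no sample is affected, and the expectation changes by less than $a/100$. The truncated matrix has norm at most $B$ and variance at most $Ba$. The matrix Bernstein inequality [17, Theorem 6.1.1] now shows that $O((B/a)\log(nL))$ copies suffice. ■

We keep an orthogonal projector $\Pi$ with $\bar W\Pi=\Pi$. Its range only shrinks during a phase. Before each change of $\bar W$, we restrict $\Pi$ to the kernel of that change. By Lemma 8 this removes $\tilde O(\sqrt n)$ dimensions in all.

On matrices of the form $\Pi Y\Pi$, the operator $\mathcal K_{\bar W}$ is multiplication by a fixed number $c_0\in[3/4,2]$. Hence $c_0[\Pi,\Pi]\preceq G$. Let $\Xi$ be an $n\times k_0$ matrix with independent Gaussian entries of mean zero and variance $1/k_0$, where $k_0=\tilde O(\sqrt m)$. Define

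$$\tilde G=G-c_0[\Pi,\Pi]+c_0[\Pi\Xi\Xi^T\Pi,\ \Pi]. \tag{16}$$

Let $\Sigma=\mathbb E\,(\Pi(\mathcal A^*h)\Pi)^2$, where $h$ is Gaussian with mean zero and covariance $G^{-1}$. If $\|\Sigma\|=O(\sqrt m)$ and $\Xi$ is independent of $(\Pi,\bar W)$, then with high probability

$$\tfrac12G\preceq\tilde G\preceq\tfrac32G. \tag{17}$$

To see this, apply Lemma 11 to the matrix $E$ whose columns are $\Pi(\mathcal A^*G^{-1/2}\mathbf e_i)\Pi\xi$, where the $\mathbf e_i$ are the coordinate vectors and $\xi$ is standard Gaussian. It has $\mathbb E\,E^TE=G^{-1/2}[\Pi,\Pi]G^{-1/2}\preceq\frac43I$ and $\mathbb E\,EE^T=\Sigma$.

We control $\Sigma$ by the following step, performed at the start of a phase and after each Step 3.

**Step 3′** Estimate $\Sigma$ from $\tilde O(1)$ samples. If the estimate has norm at most $\sqrt m$, stop. Otherwise take an approximate leading unit eigenvector $v$ in the range of $\Pi$, replace $\Pi$ by $\Pi-vv^T$, and repeat.

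A sample costs one solve with $G$ and $\tilde O(\tau)$ other operations. Indeed, if $E'$ is a standard Gaussian matrix, then $\mathcal A(F_1E'F_2^T)$ has covariance $[F_1F_1^T,F_2F_2^T]$. Adding such terms gives a vector of covariance $G$, to which we apply $G^{-1}$.

**Lemma 12** *Suppose the solves have negligible errors. With high probability, Step 3′ removes $\tilde O(\sqrt m)$ dimensions in a whole phase, and $\|\Sigma\|=O(\sqrt m)$ at all times after its first completion.*

**Proof:** By Lemma 11 with $\beta=1$, each estimate is within $\|\Sigma\|/10$ of $\Sigma$, up to a negligible error. So Step 3′ stops with $\|\Sigma\|\le2\sqrt m$, and each removed vector has $v^T\Sigma v\ge\sqrt m/2$.

Shrinking $\Pi$ does not increase $\|\Sigma\|$. By Lemmas 7 and 8, one Step 3 changes $\bar W$ by a factor at most $e^3$, and hence changes $G$ by a factor at most $e^6$. This proves the bound on $\|\Sigma\|$.

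By Lemma 3 there is $\gamma=n^{-O(1)}$ with $\gamma[I,I]\preceq G$ throughout the phase. Put

$$G_\Pi=[\Pi,\Pi]+\gamma[I,I].$$

This matrix only decreases during the phase, and $G_\Pi\preceq3G$. For $Y=\mathcal A^*h$, removing $v$ lowers $h^TG_\Pi h$ by

$$2\|\Pi Yv\|^2-(v^TYv)^2\ge\|\Pi Yv\|^2 .$$

By concavity, $\log\det G_\Pi$ then falls by at least $\frac13v^T\Sigma v\ge\sqrt m/6$. Its total fall is at most $m\log(1+1/\gamma)$. So there are $O(\sqrt m\log n)$ removals. ■

**Theorem 13** *Let the $A_i$ be linearly independent, let $(X_0,y^0,S_0)\in\mathcal N(t_0)$, and let $0<\epsilon<t_0$. With probability at least $1-1/n$, the modified method returns a strictly feasible $(X,y,S)$ with $X\bullet S\le n\epsilon$ in*

$$\tilde O\big(\sqrt{\max(m,n)}\;\tau L\big)$$

*operations. For $m=O(n)$ this is $\tilde O(\sqrt n\,(z+n^\omega)L)$.*

**Proof:** *Solves.* A product with $G$ costs $\tilde O(\tau)$ and does not require $G$ to be formed. Given the inverse of a constant-factor approximation of $G$, Richardson iteration therefore solves a system to any inverse polynomial accuracy in $\tilde O(\tau)$ operations.

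*Building a sketch.* Suppose that at the start of a phase we have such an approximation. Run Step 3′ from $\Pi=I$, and then draw $\Xi$. Since $\bar W=I$, formula (16) becomes

$$\tilde G=c_0[I-\Pi,\ I+\Pi]+c_0[\Pi\Xi\Xi^T\Pi,\ \Pi]. \tag{18}$$

Both first arguments have rank $\tilde O(\sqrt m)$. As in Lemma 9, we form $\tilde G$ in $\tilde O(\sqrt m\,\tau)$ operations. Inverting it costs no more, because $m/n\le\sqrt m$. By (17), we have now improved a constant-factor approximation to one with relative error $1/2$.

*Changing the slack.* If two slack matrices agree within a factor 2, their Schur complements agree within a factor 4. So the construction just given passes from one to the other. If $S$ and $S'$ agree within a factor $K\ge2$, they are joined by $O(\log K)$ such steps. Use the matrices $(1-\alpha)S+\alpha S'$ in which $\alpha$ or $1-\alpha$ is a power of $1/2$ down to about $1/K$.

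By Lemma 5, $O(\log n)$ steps lead from one phase to the next. To reach $S_0$ from a multiple of $I$ takes $O(\log(n\chi))$ steps. For the slack $I$ we use a sparse subspace embedding [2]. This is a random matrix with $\tilde O(m)$ rows and $\tilde O(1)$ nonzeros per column, which with high probability preserves all norms on a fixed $m$-dimensional subspace within a constant factor. It approximates $(A_i\bullet A_j)_{ij}$ in $\tilde O(z+\sqrt m\,M)$ operations.

*Updates.* Within a phase, the arguments in (16) change by total rank $\tilde O(\sqrt n+\sqrt m)$, by Lemmas 8 and 12. Lemma 9 maintains $\tilde G$ and its inverse in $\tilde O(\sqrt N\tau)$ operations. The number of solves is $\tilde O(\sqrt N)$.

*Independence.* To use (17) throughout a phase, we must keep $(\Pi,\bar W)$ from depending on $\Xi$. We hide $\Xi$ by adding noise, a device of Lee and Sidford [9].

At the start of the phase, build a second sketch $\tilde G_0$ of the form (18), with its own Gaussian matrix, and condition on it. By Lemma 3 it is within a factor $n^{O(1)}$ of every $G$ in the phase. Solve each system to accuracy $\zeta_1$ in the $\tilde G_0$-norm, and add Gaussian noise of covariance $\zeta_2^2\tilde G_0^{-1}$. Choose $\zeta_2$ and $\zeta_1/\zeta_2$ to be small inverse powers of $nL$, so that the noise is negligible with high probability.

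Compare this with an ideal run, in which the same noise is added to exact solutions. The ideal run is independent of $\Xi$. By Lemma 12 and a union bound, (17) holds throughout it with high probability. Given $\Xi$ and a common history for which (17) holds, the next answers in the two runs are Gaussian with the same covariance. Their total variation distance is at most $\zeta_1/\zeta_2$. Coupling the runs one solve at a time shows that they coincide with high probability.

*Feasibility.* Dual feasibility is exact for any $h$ in (10). By (18), $\tilde G_0=\mathcal A\tilde{\mathcal K}\mathcal A^*$ for an explicit operator $\tilde{\mathcal K}$, whose norm is $\tilde O(n)$ with high probability. In Step 4, replace the orthogonal projection by

$$X^+\leftarrow X^++\tilde{\mathcal K}\mathcal A^*\tilde G_0^{-1}(b-\mathcal AX^+).$$

This restores the primal equations exactly. The correction is negligible, because $X^+$ was negligibly far from a solution of those equations and $\tilde G_0$ approximates a multiple of $\mathcal A\mathcal A^*$.

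The analysis of Section 4 now applies to every phase. Summing the costs and the failure probabilities proves the theorem. ■

## 6 The Starting Point

A standard embedding, of the kind used in [5], supplies a start without destroying sparsity.

**Corollary 14** *Let the $A_i$ be linearly independent, with $m=O(n)$ and $C\ne0$. Suppose we know $\rho>0$ such that (1) has an optimal solution $X^*$ with $\operatorname{tr}X^*\le\rho$. Let $0<\theta\le1/4$, and let $\tilde O$ hide powers of $\log(n\log(1/\theta))$. With probability at least $1-1/n$, in $\tilde O(\sqrt n\,(z+n^\omega)\log(1/\theta))$ operations one can find $X\succ0$ with*

$$C\bullet X\le C\bullet X^*+\theta\rho\|C\|_F,\qquad |A_i\bullet X-b_i|\le(n+3)\,\theta\,|b_i-\rho\operatorname{tr}A_i| .$$

**Proof:** Take a positive semidefinite variable of order $n+2$, with leading block $X'$ and last two diagonal entries $\xi,\eta$. Minimize $\theta\,C\bullet X'/\|C\|_F+\eta$ subject to

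$$A_i\bullet X'+(b_i/\rho-\operatorname{tr}A_i)\eta=b_i/\rho,\qquad\operatorname{tr}X'+\xi=n+1 .$$

These constraints are linearly independent and have $z+O(n)$ nonzero entries. The identity matrix and the dual slack $\operatorname{diag}(I+\theta C/\|C\|_F,\,1,\,1)$ form a point of $\mathcal N(3/2)$, with $\chi\le2$.

Use Theorem 13 to reach a gap of at most $\theta^2$. Compare the result with the feasible point having $X'=X^*/\rho$ and $\eta=0$. This gives

$$\theta\,C\bullet(X'-X^*/\rho)/\|C\|_F+\eta\le\theta^2 .$$

Since $\operatorname{tr}X'\le n+1$, we obtain $\eta\le(n+3)\theta$. The matrix $X=\rho X'$ has the stated properties. ■
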